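# Fuzzy Extractors and Metric Embeddings: Which Kinds of Noise Allow Keys from Unknown Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

We study information-theoretic key derivation from two readings at distance at most $t$ in a finite metric space. All that is known about their distribution is that no ball of radius $r\ge t$ contains a reading with probability above $2^{-k}$. We show that the tolerable noise $t$ is governed by one geometric quantity, the *spread* $\sigma(k,r)$, which measures how well the space maps into Hilbert space:

- if $t$ is at most a small constant times $\sigma(k,r)$, then $m$ further bits of entropy give a fuzzy extractor with $\lfloor m/2\rfloor$ key bits, whose correctness and security errors are $2^{-\Omega(m)}$;
- if any protocol, with any number of rounds, agrees on one somewhat secret bit, then $t=O(k\,\sigma(k+22,4r))$. The factor $k$ is necessary.

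Up to these losses, and disregarding running time, every protocol can therefore be replaced by the recipe of Dodis, Ostrovsky, Reyzin and Smith: embed into Hamming space, publish a syndrome, and hash.

For edit distance on $\{0,1\}^n$, the least ratio $r/t$ that suffices for all $t$ is $2^{\Theta(\sqrt{\log n\log\log n})}$. This holds with or without interaction, for every $k$ between a large constant and $n^{1-\epsilon}$, where $\epsilon>0$ is fixed. For finite subsets of $\ell_p^n$ with $p>2$, the worst-case ratio is $n^{1/2-1/p}$ up to a factor $O(k^{3/2})$.

**Key words.** fuzzy extractors, fuzzy min-entropy, secret-key agreement, metric embeddings, edit distance

## 1 Introduction

A noisy secret, such as a fingerprint or a long typed pass-phrase, has two features that its user does not control. One is the way in which readings differ from each other. The other is the distribution of the readings. A designer usually understands the first and can model it by a metric. The second is much harder to measure, and the adversary may know it better than the designer does.

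Dodis, Ostrovsky, Reyzin and Smith [DORS08] introduced fuzzy extractors to derive keys in this situation. Their definition applies to any metric. Their basic construction is for the Hamming metric: it publishes a syndrome and hashes the reading. To handle edit distance, they first embed it into the Hamming or set difference metric. They observe that a relaxed kind of map, a *biometric embedding*, is enough for this purpose. It must keep close points close and preserve some entropy.

This leaves a basic question. Are embeddings merely convenient, or does the possibility of deriving keys depend on them? In particular, could a scheme designed directly for edit distance avoid the distortion of the best embedding? We show that embeddings are unavoidable in every finite metric space, up to the losses stated below.

**Our Definitions.** Following Fuller, Reyzin and Smith [FRS16], we measure a source by the difficulty of guessing it approximately. A *$(k,r)$-source* puts mass at most $2^{-k}$ on every ball of radius $r$. We want one scheme that works for all $(k,r)$-sources when honest readings are within distance $t$. The ratio $r/t$ is the *gap*. It compares the accuracy of the user with that of the adversary. We allow $k$ to be far smaller than the number of bits needed to describe the errors, in which case the entropy-loss bounds of [DORS08] give no key.

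Consider maps $\phi$ into Euclidean space with $\|\phi(x)-\phi(y)\|^2\le d(x,y)$. The *spread* $\sigma(k,r)$ is the largest variance that one such map can guarantee for all $(k,r)$-sources.

**General Results.** If $t$ is at most a small constant times $\sigma(k,r)$, a randomized embedding into Hamming space yields $\lfloor m/2\rfloor$ key bits from every $(k+m,r)$-source, with error $2^{-\Omega(m)}$ (Theorem 4.1). This direction uses standard tools.

Our main result is the converse (Theorem 4.5). Suppose that $t\le r$ and that some protocol produces one bit, with constant correctness and secrecy, from all pairs of $(k,r)$-sources within distance $t$. The protocol may use any amount of communication, interaction and computation. Then
$$t=O\big(k\,\sigma(k+22,4r)\big).$$
Nothing is assumed about the space beyond finiteness, and the factor $k$ cannot be improved.

Together, the two directions remove interaction and amplify security. Any such protocol implies a noninteractive fuzzy extractor with a long key and exponentially small error, for sources with correspondingly more entropy. The price is a factor $4$ in $r$ and a factor $O(k)$ in $t$ (Corollary 4.6).

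**Results for Specific Metrics.** Table 1 lists our bounds on the gap. The lower bound for edit distance uses a second argument, which remains effective when the entropy is as high as $n^{1-\epsilon}$.

| Space | Sufficient gap (one message) | Necessary gap (any protocol) |
|---|---|---|
| Hamming, set difference, $\ell_p$ with $1\le p\le2$ | $O(1)$ | |
| $\ell_p^n$ with $2<p\le\infty$ | $O(n^{1/2-1/p})$ | $\Omega(n^{1/2-1/p}/k^{3/2})$ |
| Edit distance on $\{0,1\}^n$ | $2^{O(\sqrt{\log n\log\log n})}$ | $2^{\Omega_\epsilon(\sqrt{\log n\log\log n})}$ if $k\le n^{1-\epsilon}$ |

*Table 1. Upper bounds hold for all $t$, all finite subsets and all $k$ above a constant. Lower bounds hold at a worst-case scale and, for $\ell_p^n$, on a worst-case finite subset.*

All our results concern information-theoretic security against a passive adversary. Correctness is probabilistic, in the input-dependent error model of [DORS08, Section 8]. We do not claim that an optimal map $\phi$ can be computed efficiently.

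**Relation to Previous Work.** Fuller, Reyzin and Smith [FRS16] showed that fuzzy min-entropy suffices when the distribution is known. They also exhibited families of sources on which no single extractor works, even with imperfect correctness. These negative results concern noninteractive schemes in Hamming spaces, with entropy measured at radius $r=t$. Our hard sources give the adversary a random list containing the secret, in the spirit of the random hash values used there. Canetti et al. [CFPRS21] handle several structured classes of sources with more errors than entropy. With computational security, strong obfuscation gives general constructions [BCKP14], to which our lower bounds do not apply.

The closest analogue of our main theorem is the equivalence between sketching and embedding for norms, due to Andoni, Krauthgamer and Razenshteyn [AKR15], which builds on [AJP10]. That result starts from a protocol with short messages and uses the linear structure of a norm. We have neither. As in those works, we use the duality between embeddings and Poincaré inequalities [LLR95].

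Our construction uses locality-sensitive hashing by quantized Gaussian projections [DIIM04, Bou12]. Our lower bounds use the fact that independent inputs give no key [Mau93, AC93]. In Section 6 we replace the adversary's information, one coordinate at a time, by information that makes the inputs independent. This strategy comes from Gohari and Anantharam [GA10], and it underlies the recent construction of bound information by Pauwels, Gisin and Renner [PGR26]. We supply a spectral condition under which the replacement is nearly free.

Ostrovsky and Rabani [OR07] embedded edit distance into $\ell_1$ with distortion $2^{O(\sqrt{\log n\log\log n})}$. Recent preprints of OpenAI [OAI26] give a lower bound on the distortion that matches up to the constant in the exponent. The recursive construction of strings in Appendix A is modeled on that work, and we claim no novelty for it. We need a spectral statement rather than a bound for $\ell_1$, so we prove that statement in full.

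## 2 Preliminaries

We write $\log$ for the binary logarithm and $H$ for Shannon entropy in bits. Throughout, $(\mathcal M,d)$ is a finite metric space, $k\ge1$ is an integer, and $r,t>0$. For a random vector $V$ with an independent copy $V'$,
$$\operatorname{Var}V=\mathbb E\|V-\mathbb EV\|^2=\tfrac12\,\mathbb E\|V-V'\|^2 .$$

### 2.1 Codes and Hashing

By the Gilbert–Varshamov bound, there are constants $\delta_0>0$ and $m_0$ such that, for every $m\ge m_0$, some binary linear code of length $m$ with at most $m/4$ parity checks corrects $\delta_0m$ errors. We write $\mathsf{syn}$ for its syndrome map. Let $\mathrm{Col}(V)=\Pr[V=V']$, and let $\mathbf{SD}$ denote statistical distance.

**Lemma 2.1 (Leftover Hash Lemma [HILL99]).** *If $\mathsf h$ is drawn from a universal family with $\ell$-bit outputs, independently of $V$, then $\mathbf{SD}\big((\mathsf h(V),\mathsf h),(U_\ell,\mathsf h)\big)\le\frac12\sqrt{2^\ell\,\mathrm{Col}(V)}$.*

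### 2.2 Protocols

In a protocol, Alice holds $X\in\mathcal M$ and Bob holds $Y\in\mathcal M$. They have private coins and exchange finitely many bit strings over an authenticated public channel. The transcript is $\Pi$. Alice outputs a bit $A$ and Bob outputs a bit $B$.

**Lemma 2.2 ([Mau93, AC93]).** *If $X$ and $Y$ are independent, then $A$ and $B$ are independent given $\Pi$, and*
$$\sum_\mu\min_{a\in\{0,1\}}\Pr[\Pi=\mu,A=a]\le\Pr[A\ne B].$$

*Proof.* On inputs $(x,y)$, the probability of $(\Pi,A,B)=(\mu,a,b)$ is a function of $(x,\mu,a)$ times a function of $(y,\mu,b)$. This gives independence. For independent bits, $\Pr[A\ne B]$ is a weighted average of $\Pr[A=0]$ and $\Pr[A=1]$. Apply this given each $\mu$. ∎

## 3 New Definitions

### 3.1 Key Derivation with a Gap

**Definition 1.** A random variable $W$ on $\mathcal M$ is a *$(k,r)$-source* if $\Pr[d(W,x)\le r]\le2^{-k}$ for every $x\in\mathcal M$.

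In the terminology of [FRS16], $W$ has fuzzy min-entropy at least $k$ at radius $r$. We construct objects that meet the first of the next two definitions, and prove lower bounds against the much weaker second one.

**Definition 2.** A *$(k,r,t)$-fuzzy extractor* with $\ell$ key bits and error $\varepsilon$ is a pair $(\mathsf{Gen},\mathsf{Rep})$, where $\mathsf{Gen}(x)$ outputs $R\in\{0,1\}^\ell$ and a helper string $P$, such that:

1. For all $x,y$ with $d(x,y)\le t$, we have $\mathsf{Rep}(y,P)=R$ with probability at least $1-\varepsilon$ over $(R,P)\leftarrow\mathsf{Gen}(x)$.
2. For every $(k,r)$-source $W$, if $(R,P)\leftarrow\mathsf{Gen}(W)$, then $\mathbf{SD}((R,P),(U_\ell,P))\le\varepsilon$.

**Definition 3.** A pair $(X,Y)$ is *admissible* if $X$ and $Y$ are both $(k,r)$-sources and $d(X,Y)\le t$ always. A protocol is a *$(k,r,t)$-protocol* if, for every admissible pair:

1. $\Pr[A\ne B]\le1/20$.
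2. No function of $\Pi$ equals $A$ with probability greater than $3/4$.

A fuzzy extractor with $\ell\ge1$ and $\varepsilon\le1/20$ gives a one-message protocol.

### 3.2 The Spread of a Metric Space

**Definition 4.** A map $\phi$ from $\mathcal M$ to Euclidean space is *short* if $\|\phi(x)-\phi(y)\|^2\le d(x,y)$ for all $x,y$. The *spread* of $\mathcal M$ is
$$\sigma(k,r)=\max_{\phi\text{ short}}\ \ \min_{W\text{ a }(k,r)\text{-source}}\operatorname{Var}\phi(W).$$
If there is no $(k,r)$-source, we set $\sigma(k,r)=\infty$.

An optimal $\phi$ need not be injective. It is a biometric embedding in a fuzzy sense: it keeps close points close and loses at most $k$ bits of fuzzy min-entropy.

**Lemma 3.1.** *Let $\phi$ attain $\sigma=\sigma(k,r)<\infty$, and let $W$ be a $(k+m,r)$-source. Then $\Pr[\|\phi(W)-v\|^2<\sigma]<2^{-m}$ for every vector $v$.*

*Proof.* Otherwise, conditioning on this event gives a $(k,r)$-source whose image has variance less than $\sigma$. ∎

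Low-distortion embeddings are a special case.

**Lemma 3.2.** *If $\mathcal M$ embeds into $\ell_1$ with distortion $D$, then $\sigma(1,r)\ge r/(4D)$.*

*Proof.* Finite $\ell_1$ metrics are squared Euclidean [DL97], so some short $\phi$ has $\|\phi(x)-\phi(y)\|^2\ge d(x,y)/D$. Two independent samples of a $(1,r)$-source are more than $r$ apart with probability at least $1/2$. ∎

## 4 Metric-Independent Results

### 4.1 Construction of Fuzzy Extractors from Large Spread

We turn an optimal map into a randomized embedding into Hamming space and apply the syndrome construction of [DORS08].

**Construction 1.** Let $\phi$ attain $\sigma=\sigma(k,r)$. To compute $\mathsf{Gen}(x)$:

1. Draw independent standard Gaussian vectors $\xi_1,\dots,\xi_m$ and uniform $u_1,\dots,u_m\in[0,2)$. Define $b:\mathcal M\to\{0,1\}^m$ by
$$b_i(z)=\big\lfloor\langle\xi_i,\phi(z)\rangle/\sqrt\sigma+u_i\big\rfloor\bmod2 .$$
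2. Draw a universal hash function $\mathsf h$ with $\lfloor m/2\rfloor$-bit outputs.
3. Output $R=\mathsf h(b(x))$ and $P=(b,\mathsf h,\mathsf{syn}(b(x)))$.

To compute $\mathsf{Rep}(y,P)$, recover $b(x)$ from $b(y)$ and the syndrome, and apply $\mathsf h$.

**Theorem 4.1.** *There is an absolute constant $c_1>0$ with the following property. If $t\le c_1\sigma(k,r)$, then for every integer $m\ge m_0$ there is a $(k+m,r,t)$-fuzzy extractor with $\lfloor m/2\rfloor$ key bits and error $2^{-c_1m}$.*

*Proof.* If $\sigma=\infty$, security is vacuous and a constant key works. Otherwise use Construction 1.

Fix $x,y$ and put $s=\|\phi(x)-\phi(y)\|/\sqrt\sigma$. Given $\xi_i$, the probability that $b_i(x)\ne b_i(y)$ is the distance from $z=\langle\xi_i,\phi(x)-\phi(y)\rangle/\sqrt\sigma$ to the nearest even integer. This distance is at most $|z|$, and it equals
$$\frac12-\frac4{\pi^2}\sum_{j\ge1\text{ odd}}\frac{\cos(\pi jz)}{j^2}.$$
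Since $z$ is a centered Gaussian of variance $s^2$,
$$\tfrac12\big(1-e^{-\pi^2s^2/2}\big)\le\Pr[b_i(x)\ne b_i(y)]\le s.\tag{1}$$

If $d(x,y)\le t$ and $c_1\le\delta_0^2/4$, then $s\le\delta_0/2$. By Hoeffding's inequality, decoding fails with probability at most $e^{-\delta_0^2m/2}$.

For security, let $W$ be a $(k+m,r)$-source. When $s\ge1$, (1) shows that each bit agrees with probability at most $2^{-0.98}$. By Lemma 3.1,
$$\mathbb E_b\,\mathrm{Col}(b(W))\le2^{-m}+2^{-0.98m}.$$
Fix $b$ and apply Lemma 2.1 given each of the at most $2^{m/4}$ syndromes. By Cauchy–Schwarz, the distance from uniform is at most $\frac12\sqrt{2^{m/2}\,2^{m/4}\,\mathrm{Col}(b(W))}$. Its average over $b$ is at most $2^{-m/10}$. Taking $c_1$ small enough completes the proof. ∎

### 4.2 A Random Walk from Small Spread

The converse has three steps. Small spread first gives a random walk whose steps are short but change every function about as much as resampling from a high-entropy source does. Alice and Bob then receive the two ends of a walk of length $O(k)$, and we show that an adversary loses little by knowing only the source that contains an intermediate point. Finally, a list of $2^{O(k)}$ candidates lets her handle the rare events that the second step does not cover.

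**Lemma 4.2.** *Let $\sigma=\sigma(k',r')<\infty$ and $0<\eta<1$. There are finitely supported random variables $(Z,C)$, with $C\in\mathcal M$, and a stationary reversible Markov chain $C_0,C_1,\dots$ with $C_0$ distributed as $C$, such that:*

*(a) With probability at least $1-\eta$ over $Z$, the conditional law of $C$ is a $(k',r')$-source.*

*(b) $\mathbb E\,d(C_0,C_1)\le2\sigma$.*

*(c) For all $g,g':\mathcal M\to\mathbb R$, $\ \mathbb E\operatorname{Var}(g(C)\mid Z)\le2\,\mathbb E\big(g(C_0)-g'(C_1)\big)^2$.*

*Proof.* The $(k',r')$-sources form a polytope, and variance is concave in the distribution. So the minimum in Definition 4 may be taken over the finitely many vertices $W_z$. The matrices $\rho(x,y)=\|\phi(x)-\phi(y)\|^2$ form a closed convex cone, and $\operatorname{Var}\phi(W_z)$ is linear in $\rho$. By the minimax theorem, there is a distribution on $z$ with $\mathbb E_z\operatorname{Var}\phi(W_z)\le\sigma$ for every short $\phi$.

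The constraints $\rho(x,y)\le d(x,y)$, for $x\neq y$, are strict at $\rho=0$. Lagrange duality gives weights $\omega(x,y)\ge0$ on unordered pairs such that
$$\mathbb E_z\operatorname{Var}\phi(W_z)-\sum_{\{x,y\}}\omega(x,y)\big(\rho(x,y)-d(x,y)\big)\le\sigma$$
on the whole cone. Taking $\rho=0$, and then scaling $\rho$ to infinity, we get for every real function $g$
$$\sum_{\{x,y\}}\omega(x,y)d(x,y)\le\sigma,\qquad\mathbb E_z\operatorname{Var}g(W_z)\le\sum_{\{x,y\}}\omega(x,y)(g(x)-g(y))^2.\tag{2}$$

With probability $1-\eta$, let $Z=z$ have the distribution above and draw $C$ from $W_z$. Otherwise draw $C$ uniformly from $\mathcal M$ and let $Z=(\bot,C)$. This gives (a), and the law $\pi$ of $C$ has full support.

Consider the continuous-time chain that jumps from $x$ to $y$ at rate $\omega(x,y)/\pi(x)$. It is reversible with respect to $\pi$. Call its generator $-\mathcal L$. One step of our chain runs it for an independent exponential time of mean one, so the transition matrix is $T=(I+\mathcal L)^{-1}$. The expected total length of the jumps in one step is $2\sum_{\{x,y\}}\omega(x,y)d(x,y)$. This gives (b).

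Work in $L^2(\pi)$ and put $q(g)=\mathbb E\operatorname{Var}(g(C)\mid Z)$. This is a positive semidefinite quadratic form. It satisfies $q(g)\le\|g\|^2$, and $q(g)\le\langle g,\mathcal Lg\rangle$ by (2). Let $f=Tg$, so that $g=f+\mathcal Lf$. Then
$$q(g)\le2q(f)+2q(\mathcal Lf)\le2\langle f+\mathcal Lf,\mathcal Lf\rangle=2\langle g,g-Tg\rangle\le2\big(\|g\|^2-\|Tg\|^2\big).$$
The last step uses $0\preceq T\preceq I$. By reversibility, $\|g\|^2-\|Tg\|^2$ is the least mean squared error in predicting $g(C_0)$ from $C_1$. This gives (c). ∎

### 4.3 Hiding a Point of the Walk

Fix $\theta\in(0,1)$ and an integer $L\ge\eta^{-2}\ln(1+1/\theta)$. Run the chain for $L$ steps and let
$$S=(X,Y)=(C_0,C_L).$$
Choose $J$ uniformly from $\{0,\dots,L-1\}$ and put $C=C_J$. Draw $Z$ from its conditional law given $C$, using fresh randomness, and put $U=(J,Z)$.

Let $\nu$ be the law of $S$ given $(J,C)$, and let $\bar\nu$ be its law given $U$. Then $\bar\nu=\mathbb E[\nu\mid U]$. By the Markov property, $X$ and $Y$ are independent under $\nu$. The next lemma says that $\nu$ and $\bar\nu$ nearly agree on every event that is not too rare.

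**Lemma 4.3.** *For every $E\subseteq\mathcal M^2$,*
$$\mathbb E\Big[\,|\nu(E)-\bar\nu(E)|\cdot\mathbf 1\{\bar\nu(E)\ge\theta\}\Big]\le12\eta\Pr[S\in E].$$

*Proof.* Put $\psi(v)=\sqrt{v+\theta}$ and $\Phi(v)=(v+\theta)\ln(1+v/\theta)-v$. On $[0,1]$ we have $\Phi\ge0$, $\Phi(0)=0$ and $\Phi(1)\le\ln(1+1/\theta)\le\eta^2L$. The inequality $\ln x\ge2(1-x^{-1/2})$ gives
$$\Phi(u)-\Phi(v)-\Phi'(v)(u-v)=(u+\theta)\ln\frac{u+\theta}{v+\theta}-u+v\ \ge\ (\psi(u)-\psi(v))^2 .$$
Apply this to the martingale $P_j=\Pr[S\in E\mid C_0,\dots,C_j]$, whose last term is the indicator of $S\in E$. The linear terms have mean zero and the rest telescopes:
$$\sum_{j<L}\mathbb E\big(\psi(P_{j+1})-\psi(P_j)\big)^2\le\eta^2L\Pr[S\in E].$$

Let $v_j=\Pr[S\in E\mid C_j]$ and $e_j=\Pr[S\in E\mid C_j,C_{j+1}]$. Given $(C_j,C_{j+1})$, the mean of $P_{j+1}$ is $e_j$. The mean of $P_j$ is $v_j$, by the Markov property. The function
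$$(\psi(u)-\psi(v))^2=u+v+2\theta-2\sqrt{(u+\theta)(v+\theta)}$$
is jointly convex, so
$$\sum_{j<L}\mathbb E\big(\psi(e_j)-\psi(v_j)\big)^2\le\eta^2L\Pr[S\in E].$$
Reading the walk backwards gives the same bound with $v_{j+1}$ in place of $v_j$. Hence
$$\sum_{j<L}\mathbb E\big(\psi(v_j)-\psi(v_{j+1})\big)^2\le4\eta^2L\Pr[S\in E].$$
Now $\psi(v_j)$ is a function of $C_j$, and $\psi(v_{j+1})$ is a function of $C_{j+1}$. Apply Lemma 4.2(c) for each $j$ and average. Writing $v=\nu(E)=v_J$, we obtain
$$\mathbb E\operatorname{Var}(\psi(v)\mid U)\le8\eta^2\Pr[S\in E].\tag{3}$$

Finally, condition on a value of $U$ with $\bar v=\bar\nu(E)\ge\theta$, and let $v'$ be a conditionally independent copy of $v$. Since $v-v'=(\psi(v)-\psi(v'))(\psi(v)+\psi(v'))$,
$$\mathbb E|v-\bar v|\le\mathbb E|v-v'|\le\sqrt{2\operatorname{Var}\psi(v)}\sqrt{4(\bar v+\theta)}\le4\sqrt{\bar v\operatorname{Var}\psi(v)} .$$
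Average over $U$, using Cauchy–Schwarz and (3), and note that $4\sqrt8<12$. ∎

### 4.4 The Attack

Let $K$ be a positive integer and take $\theta=\eta^2/K$ above.

**Construction 2 (The Adversary's List).** Draw $U$. Given $U$, draw $K$ independent copies $(C^i,S^i)$ of $(C,S)$, where $S^i=(X^i,Y^i)$. The adversary's *view* consists of $U$ and these $K$ entries. Alice and Bob receive $S^I$ for a secret uniform index $I$.

Their input $S^I$ has the same law as $S$.

**Lemma 4.4.** *Consider any protocol, and let $\alpha=\Pr[A\ne B]$ on input $S$. Given her view and $\Pi$, the adversary can guess $A$ with error at most $4\alpha+36\eta$.*

*Proof.* Let $f_{\mu,a}(s)=\Pr[\Pi=\mu,A=a\mid S=s]$ and $F_{\mu,a}=\sum_if_{\mu,a}(S^i)$. The best guess has error
$$\frac1K\sum_\mu\mathbb E\min(F_{\mu,0},F_{\mu,1}).\tag{4}$$
For integers $\ell\ge0$, define the *levels*
$$E_{\mu,a,\ell}=\{s:2^{-\ell-1}<f_{\mu,a}(s)\le2^{-\ell}\}.$$
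Given $U$, call a level *heavy* if its $\bar\nu$-measure is at least $\theta$, and *light* otherwise.

Fix $U$ and $\mu$, and drop $\mu$ from the notation. Split $f_a=f_a^{\rm hv}+f_a^{\rm lt}$ according to the type of the level, and split $F_a$ likewise. For nonnegative numbers, $\min(x+y,z)\le\min(x,z)+\min(y,z)$. Repeated use of this inequality gives
$$\min(F_0,F_1)\le\min(F_0^{\rm hv},F_1^{\rm hv})+2\sum_i\min\big(f_0(S^i),f_1(S^i)\big)+\sum_{a,i}\min\Big(f_a^{\rm lt}(S^i),\sum_{i'\ne i}f_{1-a}(S^{i'})\Big).$$
We bound the contribution of each of the three terms to (4). Below, $\nu(f)$ denotes the mean of $f$ under $\nu$.

*First term.* By concavity, its mean given $U$, divided by $K$, is at most $\min_a\bar\nu(f_a^{\rm hv})$. For every value of $C$,
$$\bar\nu(f_a^{\rm hv})\le2\nu(f_a)+\Delta_a,\qquad\text{where }\ \Delta_a=\sum_{\ell\text{ heavy}}2^{-\ell}\,|\nu(E_{a,\ell})-\bar\nu(E_{a,\ell})| .$$
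So the minimum is at most $2\min_a\nu(f_a)+\Delta_0+\Delta_1$. Sum over $\mu$ and average over $(U,C)$. Since $\nu$ is a product measure, Lemma 2.2 bounds the first part by $2\alpha$. The levels do not depend on $U$, so Lemma 4.3 bounds the rest by
$$12\eta\sum_{\mu,a,\ell}2^{-\ell}\Pr[S\in E_{\mu,a,\ell}]\le24\eta\sum_{\mu,a}\mathbb Ef_{\mu,a}(S)=24\eta .$$

*Second term.* Fixed inputs are independent. By Lemma 2.2, the contribution is at most $2\alpha$.

*Third term.* Put $p=\Pr[\Pi=\mu\mid U]$. The entries are independent given $U$. By concavity, the mean of this term given $U$, divided by $K$, is at most
$$\sum_a\sum_{\ell\text{ light}}\bar\nu(E_{a,\ell})\min(2^{-\ell},Kp).$$
A light level has measure at most $\theta$, and at most $2^{\ell+1}p$ by Markov's inequality. Each summand is therefore at most
$$\min\big(\theta2^{-\ell},\,2^{\ell+1}Kp^2\big)\le p\sqrt{2\theta K}=\sqrt2\,\eta p .$$
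As $\ell$ varies, these minima form an increasing geometric series of ratio $2$ followed by a decreasing one of ratio $1/2$. Their sum is at most $4\sqrt2\,\eta p$. Summing over $a$ and $\mu$ gives at most $12\eta$. ∎

It remains to check that the input is usually admissible from the adversary's point of view. This yields our main theorem.

**Theorem 4.5.** *There is an absolute constant $c_2$ with the following property. If a finite metric space has a $(k,r,t)$-protocol with $t\le r$, then*
$$t\le c_2\,k\,\sigma(k+22,4r).$$

*Proof.* We may assume that $\sigma=\sigma(k+22,4r)$ is finite. Use Construction 2 with $(k',r')=(k+22,4r)$ and
$$\eta=2^{-11},\qquad K=2^{k+11},\qquad L=\big\lceil\eta^{-2}\ln(1+K/\eta^2)\big\rceil=O(k).$$
Suppose for a contradiction that $t>2L\sigma/\eta$.

Call entry $i$ *good* if $d(X^i,C^i)+d(C^i,Y^i)\le t$, and $d(C^i,C^{i'})>4r$ for all $i'\ne i$. The first condition fails with probability at most $\eta$, by Lemma 4.2(b) and Markov's inequality. The second fails with probability at most $\eta+K2^{-k-22}=2\eta$, by Lemma 4.2(a).

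Let $\mathcal G$ be the event that $I$ is good and there are at least $2^k$ good entries. The probability that $I$ is one of fewer than $2^k$ good entries is at most $2^k/K=\eta$. Hence $\Pr[\mathcal G]\ge1-4\eta$.

Given the view and $\mathcal G$, the index $I$ is uniform on the good entries. Distinct good entries have $d(X^i,X^{i'})>4r-2t\ge2r$, so a ball of radius $r$ contains at most one of these points. The same holds for the $Y^i$. The conditional law of the input is thus admissible.

By Definition 3, $\alpha\le1/20+4\eta$, and the adversary errs with probability at least $(1-4\eta)/4$. Lemma 4.4 now gives $1/4-\eta\le1/5+52\eta$. This is false for $\eta=2^{-11}$. ∎

### 4.5 Consequences

Combining Theorems 4.1 and 4.5, we obtain the following.

**Corollary 4.6.** *Suppose that a finite metric space has a $(k,r,t)$-protocol with $t\le r$. Then for every integer $m\ge m_0$ it has a $\big(k+22+m,\ 4r,\ c_1t/(c_2k)\big)$-fuzzy extractor with $\lfloor m/2\rfloor$ key bits and error $2^{-c_1m}$. Unless there are no $(k+22,4r)$-sources, the extractor can be taken to be Construction 1.*

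**Proposition 4.7.** *The factor $k$ in Theorem 4.5 cannot be replaced by $o(k)$.*

*Proof.* Let $k\ge20$ and $r=t=\lfloor k/4\rfloor$. Take a graph from a family of 3-regular expanders, with its path metric, large enough that the uniform distribution is a $(k+22,4r)$-source. A short map changes by at most $1$ along each edge, so the spectral gap gives $\sigma(k+22,4r)=O(1)$.

Greedily color the vertices with at most $2^{2t+2}$ colors so that distinct vertices within distance $2t$ get different colors. Alice sends the color of $X$, from which Bob recovers $X$. Since $X$ has min-entropy at least $k$, hashing it to one bit gives a fuzzy extractor with error at most $\frac12\sqrt{2^{2t+3-k}}<1/20$. ∎

## 5 Hamming Distance, Set Difference and $\ell_p$

The Hamming metric, the set difference metric and finite subsets of $\ell_p$ with $1\le p\le2$ embed isometrically into $\ell_1$ [DL97]. By Lemma 3.2 and Theorem 4.1, a constant gap suffices for them. For $p>2$, the identity map from $\ell_p^n$ to $\ell_2^n$ has distortion $n^{1/2-1/p}$, so a gap of $O(n^{1/2-1/p})$ suffices. This is nearly optimal when $k$ is small.

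**Theorem 5.1.** *For all $2<p\le\infty$, $n\ge2$ and $k\ge1$, there are a finite $\mathcal M\subset\ell_p^n$ and a radius $r$ such that every $(k,r,t)$-protocol with $t\le r$ has $r/t=\Omega(n^{1/2-1/p}/k^{3/2})$.*

*Proof.* Let $N=\lfloor n/2\rfloor$ and $k'=k+22$. If $N<16k'$, the claim follows from $r/t\ge1$. Otherwise let $q$ be the largest even integer with $q^2\le N/k'$. Let $\mathcal M$ be the product of the vertex sets of $N$ regular planar $q$-gons with unit sides, and identify it with $\mathbb Z_q^N$.

Choose $x\in\mathcal M$ and a set of $k'$ coordinates uniformly. Let $W$ add $0$ or $q/2$, independently and uniformly, to each chosen coordinate of $x$. Opposite vertices of a polygon are at $\ell_p$ distance at least $q/(\pi\sqrt2)>q/5$. So $W$ is a $(k',q/10)$-source.

Expand a short map $\phi$ in characters, and let $|\xi|$ be the number of nonzero coordinates of a frequency $\xi$. A character is constant on the support of $W$ unless $\xi$ is nonzero in a chosen coordinate. Averaging over the choices,
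$$\mathbb E\operatorname{Var}\phi(W)\le\sum_\xi\|\hat\phi(\xi)\|^2\min(1,k'|\xi|/N)\le\sum_\xi\|\hat\phi(\xi)\|^2\min(1,|\xi|/q^2).$$
Let $e$ have independent coordinates equal to $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. Then $d(x,x+e)\le N^{1/p}$, so
$$N^{1/p}\ge\mathbb E\|\phi(x+e)-\phi(x)\|^2=\sum_\xi\|\hat\phi(\xi)\|^2\cdot2\Big(1-\prod_i\cos^2\frac{\pi\xi_i}q\Big).$$
The coefficient of $\|\hat\phi(\xi)\|^2$ is at least $2(1-e^{-4|\xi|/q^2})\ge\min(1,|\xi|/q^2)$. Therefore $\sigma(k',q/10)\le N^{1/p}$. Apply Theorem 4.5 with $r=q/40$. ∎

## 6 Edit Distance

Let $\mathrm{ed}(x,y)$ be the least number of insertions and deletions that turn $x$ into $y$. By [OR07], $(\{0,1\}^n,\mathrm{ed})$ embeds into $\ell_1$ with distortion $2^{O(\sqrt{\log n\log\log n})}$. Lemma 3.2 and Theorem 4.1 show that a gap of this order suffices, for every $t$ and every $k>m_0$, to extract $\lfloor(k-1)/2\rfloor$ bits.

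Theorem 4.5 loses a factor $k$, so it cannot give a matching bound when $k$ is polynomial in $n$. For that range we use many independent lists of size two.

### 6.1 Comparing Two Kinds of Side Information

Let $Q$ be a symmetric stochastic matrix on a finite set. Given $x$, draw $x'$ from $Q(x,\cdot)$, and let $\mathsf{pair}_Q(x)$ be the multiset $\{x,x'\}$.

**Lemma 6.1.** *Let $Q_0,Q_1$ be symmetric stochastic matrices with $\|Q_0-Q_1\|\le\gamma$ in operator norm. For every distribution of $X$,*
$$\big|H(X\mid\mathsf{pair}_{Q_0}(X))-H(X\mid\mathsf{pair}_{Q_1}(X))\big|\le2\gamma .$$

*Proof.* Let $p_x=\Pr[X=x]$, and define
$$\kappa(u,v)=(u+v)\log(u+v)-u\log u-v\log v=\frac1{\ln2}\int_0^\infty(1-e^{-su})(1-e^{-sv})\frac{ds}{s^2}.$$
The two expressions agree because both vanish on the axes and have the same mixed derivative. The integral shows that the matrix $\Gamma_{xy}=\kappa(p_x,p_y)$ is positive semidefinite. Its trace is $2$, since $\kappa(u,u)=2u$. For symmetric $Q$,
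$$H(X\mid\mathsf{pair}_Q(X))=\sum_{\{x,y\}:\,x\ne y}Q(x,y)\,\kappa(p_x,p_y)=\tfrac12\operatorname{tr}(Q\Gamma)-\sum_xQ(x,x)p_x .$$
Replacing $Q_0$ by $Q_1$ changes each of the last two terms by at most $\gamma$. ∎

### 6.2 The Hard Source

For words $u,v$ of equal length, let $\delta(u,v)=\mathrm{ed}(u,v)/2$. This is the number of letters of $u$ left out of a longest common subsequence. If $w$ maps a finite abelian group $G$ to words of one length, put $|g|=\max_x\delta(w(x),w(x+g))$. Then $|g+g'|\le|g|+|g'|$. The next lemma is proved in Appendix A.

**Lemma 6.2.** *For every large enough integer $h$, there are a finite abelian group $G$, an element $\tau$ of prime order, a finite symmetric measure $\rho$ on $G$, and a map $w$ from $G$ to words of length $L\le h^{7h^2}$ over at most $L$ letters, such that:*

*(a) $\delta(w(x),w(x+a\tau))\ge16^{-h}L$ for all $x\in G$ and all integers $a$ with $a\tau\ne0$.*

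*(b) $\sum_g\rho(g)|g|\le h^{-h}L$.*

*(c) $\sum_g\rho(g)(1-\operatorname{Re}\chi(g))\ge1$ for every character $\chi$ with $\chi(\tau)\ne1$.*

Fix $\epsilon\in(0,1)$, and let $h$ be the largest integer with $h^{7h^2}\le n^{\epsilon/2}$. Then $h\log h=\Theta_\epsilon(\sqrt{\log n\log\log n})$. Put
$$\Delta=16^{-h}L,\quad\beta=h^{-h}L,\quad s=2\ln n,\quad\lambda=2\lceil\log n\rceil+3,\quad N=\lfloor n/(\lambda L)\rfloor .$$

**Encoding as binary strings.** Given $x\in G^N$, concatenate $w(x_1),\dots,w(x_N)$, using a separate copy of the alphabet for each block. There are at most $n$ letters in all. Replace the letter with $\lceil\log n\rceil$-bit name $a_1a_2\cdots$ by the $\lambda$-bit codeword $110\,a_10\,a_20\cdots$. Pad with zeros to get $\mathrm{Enc}(x)\in\{0,1\}^n$. We claim that
$$\sum_i\delta(w(x_i),w(y_i))\le\mathrm{ed}(\mathrm{Enc}(x),\mathrm{Enc}(y))\le2\lambda\sum_i\delta(w(x_i),w(y_i)).\tag{5}$$

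The upper bound is immediate. For the lower bound, remove the common padding, which does not change the distance. Each edit spoils at most one codeword of the first string. The pattern $11$ occurs only at the start of a codeword, so unspoiled codewords appear, in order, as codewords of the second string. They give a common subsequence of the two concatenations. Since the alphabets are disjoint, this subsequence respects the blocks, and (5) follows.

**Two kinds of moves.** Let $e\in G$ be the sum of the points of a Poisson process with intensity $s\rho$. Then $\mathbb E|e|\le s\beta$. Let $Q_0$ be the transition matrix of $x\mapsto x+e$. Let $Q_1$ be that of $x\mapsto x+e\pm\tau$, with an independent uniform sign.

Both matrices are symmetric. On a character $\chi$, the eigenvalue of $Q_0$ is $\exp\big(-s\sum_g\rho(g)(1-\operatorname{Re}\chi(g))\big)$. The eigenvalue of $Q_1$ is the same number times $\operatorname{Re}\chi(\tau)$. By Lemma 6.2(c),
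$$\|Q_0-Q_1\|\le\gamma:=2/n^2 .$$
So the matrices are spectrally close, although $Q_0$ moves words a short way and $Q_1$ moves them far.

**Construction 3 (Hard Source for Edit Distance).** Independently for $i=1,\dots,N$:

1. Draw $X_i\in G$ uniformly. Independently draw $X_i^0$ from $Q_0(X_i,\cdot)$, $X_i^1$ from $Q_1(X_i,\cdot)$, and a uniform bit $F_i$.
2. Set $Y_i=X_i^0$ if $F_i=1$, and $Y_i=X_i$ otherwise. Put $S_i=(F_i,X_i,Y_i)$.
3. For $j\in\{0,1\}$, set $Z_i^j=S_i$ if $F_i=1$, and $Z_i^j=(0,\{X_i,X_i^j\})$ otherwise.

Alice receives $\mathrm{Enc}(X)$, Bob receives $\mathrm{Enc}(Y)$, and the adversary receives $Z^1$.

**Lemma 6.3.** *Every protocol on this source has $H(A\mid\Pi,Z^1)\le H(A\mid B)+4N\gamma$.*

*Proof.* The multiset $D_i=\{X_i,X_i^0\}$ is a function of $Z_i^0$. Given $D_i$, the points $X_i$ and $Y_i$ are independent uniform elements of it. By Lemma 2.2,
$$H(A\mid\Pi,Z^0)\le H(A\mid\Pi,D)=H(A\mid\Pi,D,B)\le H(A\mid B).$$

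Now replace $Z^0$ by $Z^1$ one coordinate at a time. Put $V=(\Pi,Z^1_{<i},Z^0_{>i})$. Given $S_i$, each $Z_i^j$ is independent of $(A,V)$. The chain rule gives
$$H(A\mid V,Z_i^j)=H(A\mid V,S_i)+H(S_i\mid V,Z_i^j)-H(S_i\mid A,V,Z_i^j).$$
For any prior distribution of $S_i$, its entropy given $Z_i^j$ is
$$\Pr[F_i=0]\cdot H\big(X_i\mid\mathsf{pair}_{Q_j}(X_i),F_i=0\big).$$
Apply Lemma 6.1 given each value of $V$, and then given each value of $(A,V)$. Changing $j$ changes $H(A\mid V,Z_i^j)$ by at most $4\gamma$. Sum over $i$. ∎

**Lemma 6.4.** *Let $k=\lceil n^{1-\epsilon}\rceil$, $r=N\Delta/48$ and $t=2\lambda Ns\beta\log n$. With probability $1-o(1)$ over $Z^1$, the conditional law of $(\mathrm{Enc}(X),\mathrm{Enc}(Y))$ is admissible.*

*Proof.* The sum $\sum_i\delta(w(X_i),w(Y_i))$ is determined by $Z^1$ and has mean at most $Ns\beta$. With probability $1-o(1)$ it is at most $Ns\beta\log n$. In that case the inputs are within distance $t$, by (5).

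Call block $i$ *wide* if $F_i=0$ and $\delta(w(X_i),w(X_i^1))\ge\Delta/2$. This too is determined by $Z^1$. A move $e\pm\tau$ changes a word by at least $\Delta-|e|$, and $s\beta/\Delta=o(1)$. So each block is wide with probability $1/2-o(1)$. With probability $1-o(1)$, the number $N'$ of wide blocks is at least $N/3$.

Given $Z^1$, the $X_i$ in wide blocks are independent and uniform on their pairs. By (5), two possible values of $X$ whose encodings lie in one ball of radius $r$ differ in at most $4r/\Delta=N/12\le N'/4$ wide blocks. By Hoeffding's inequality, the ball has probability at most $e^{-N'/8}\le2^{-N/24}$. This is at most $2^{-k}$ for large $n$. The same argument applies to $Y$, which equals $X$ on the wide blocks. ∎

These two lemmas give the lower bound.

**Theorem 6.5.** *For every $\epsilon\in(0,1)$ there is $c_\epsilon>0$ such that, for all large $n$, there are $r$ and $t$ with*
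$$r/t\ge2^{c_\epsilon\sqrt{\log n\log\log n}}$$
*for which $(\{0,1\}^n,\mathrm{ed})$ has no $(k,r,t)$-protocol with $k\le\lceil n^{1-\epsilon}\rceil$.*

*Proof.* Take the parameters of Lemma 6.4. Then $r/t=(h/16)^h/O(\log^3n)$, which is large enough. A protocol for a smaller $k$ is also one for $k=\lceil n^{1-\epsilon}\rceil$, so suppose that the latter exists.

By Lemma 6.4, it has $\Pr[A\ne B]\le1/20+o(1)$ on Construction 3. Fano's inequality gives $H(A\mid B)\le0.29+o(1)$. By Lemma 6.3, $H(A\mid\Pi,Z^1)\le0.29+o(1)$.

Lemma 6.4 also shows that every guess of $A$ from $(\Pi,Z^1)$ errs with probability at least $1/4-o(1)$. The entropy of a bit is at least twice the error of the best guess. Hence $H(A\mid\Pi,Z^1)\ge1/2-o(1)$, a contradiction. ∎

## A Proof of Lemma 6.2

Let $\mathcal P$ be a set of $b=6h$ primes in $(h^2,2h^2]$. Such a set exists for large $h$. Put $T=h^{6h}$, $Q=(2h^2)^h$ and $L_j=(4bT)^j$.

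For each level $0\le j\le h$ and each $q\in\mathcal P$, we construct $(G,\tau,\rho,w)$ with $\tau$ of order $q$ and words of length $L_j$. It will satisfy (c), together with (a) and (b) with the bounds $16^{-j}L_j$ and $h^{-j}L_j$.

At level $0$, take $G=\mathbb Z_q$ and $\tau=1$. Let $\rho$ be the uniform probability measure, and let $w(x)$ be the single letter $x$. All three properties hold.

**The recursive step.** Let $(G_p,\tau_p,\rho_p,w_p)$, for $p\in\mathcal P$, be the objects at level $j<h$. For the prime $q$ at level $j+1$, put
$$G=\bigoplus_{p\in\mathcal P}G_p,\qquad\tau=\tau_q,\qquad u=\sum_p\tau_p .$$
The word $\mathrm{Row}(x)$ has $2b$ *slots*, each with its own copy of the alphabet. There is one slot holding $w_p(x_p)$ for each $p\in\mathcal P$, and there are $b$ further slots holding $w_q(x_q)$. The length of a row is $R=2bL_j$. With a new letter $\#$, define
$$w(x)=\mathrm{Row}(x)\ \#^R\ \mathrm{Row}(x+u)\ \#^R\cdots\mathrm{Row}(x+(T-1)u)\ \#^R .$$
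Its length is $2TR=L_{j+1}$. Let $\zeta$ be the law of $au$ for a uniform integer $a\in[-Q,Q]$, and put
$$\rho=\frac1h\sum_p\rho_p+2\zeta .$$

**Proof of (a).** Let $a\tau\ne0$. First compare $\mathrm{Row}(x+iu)$ with $\mathrm{Row}(x+a\tau+i'u)$, where $0\le i,i'<T$.

If $i=i'$, the arguments in the $b+1$ slots for $q$ differ by $a\tau_q$. If $i\ne i'$, fewer than $3h$ primes of $\mathcal P$ divide $i'-i$, because $|i'-i|<(h^2)^{3h}$. Then, for at least $b/2$ primes $p\ne q$, the arguments in slot $p$ differ by a nonzero multiple of $\tau_p$. The slot alphabets are disjoint, so $\delta$ adds over the slots. In both cases the two rows are at $\delta$-distance at least
$$\frac b2\,16^{-j}L_j=\frac{16^{-j}R}4 .$$

Now fix a longest common subsequence of $w(x)$ and $w(x+a\tau)$, viewed as an order-preserving matching. If a row of the first word is matched into at most one row of the second, at least $16^{-j}R/4$ of its letters are unmatched. If it is matched into several rows, a whole separator $\#^R$ of the second word lies between the partners of two of its letters. That separator is unmatched, and different rows give different separators.

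The two words together therefore have at least $16^{-j}TR/4$ unmatched letters. Hence
$$\delta(w(x),w(x+a\tau))\ge16^{-j}TR/8=16^{-j-1}L_{j+1}.$$

**Proof of (b).** Adding an element of $G_p$ changes only the slots for $p$. There are $2bT$ slots in all, so the first part of $\rho$ contributes at most
$$\frac1h\cdot2bT\cdot h^{-j}L_j=\tfrac12h^{-j-1}L_{j+1}.$$
For $|a|\le Q$, the words $w(x)$ and $w(x+au)$ share $T-|a|$ consecutive rows with their separators. So $|au|\le(Q/T)L_{j+1}$. The second part of $\rho$ contributes at most $(2Q/T)L_{j+1}\le\frac12h^{-h}L_{j+1}$. The total is at most $h^{-j-1}L_{j+1}$.

**Proof of (c).** Let $\chi(\tau_q)\ne1$, and call $p$ *active* if $\chi(\tau_p)\ne1$. If at least $h$ primes are active, the first part of $\rho$ contributes at least $1$, by induction.

Otherwise consider $z=\chi(u)=\prod_p\chi(\tau_p)$. Its order is the product of the active primes, which lies in $[2,Q]$. Summing a geometric series,
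$$\bigg|\frac1{2Q+1}\sum_{a=-Q}^Qz^a\bigg|\le\frac1{(2Q+1)\sin(\pi/Q)}\le\frac14 .$$
So the second part of $\rho$ contributes at least $3/2$.

This completes the induction. At level $h$, the length is $L=(24h^{6h+1})^h\le h^{7h^2}$ for large $h$. The alphabet has at most $2h^2$ letters at level $0$ and grows by a factor of at most $13h$ per level. Its final size is at most $2h^2(13h)^h\le L$. ∎
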